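# Stabilising the conjunction rule for aggregating conflicting expert opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjunction of expert opinions is informative, but it is unstable and breaks down under conflict. The linear pool is stable, but it discards much of what the experts say. We determine the best compromise on a finite possibility space with $s\ge2$ elements, up to constants depending only on $s$. Let $r=\max\{1,(s-2)/2\}$. For every $L\geq1$ we construct a rule that moves by at most $L$ times the mean variation of the experts and never claims more than their conjunction. Its prices fall short of those of the average expert by $O(L^{-1/r})$, plus a multiple of an unavoidable conflict term. With at least $8sL$ experts, no such rule achieves a better order. The same exponent governs Troffaes's mixtures of conjunctions. If $n$ consistent experts may be denied a total trust of $D$, where $1\le D\le n/2$, then the least possible influence of one expert is of order $D^{-1/r}$, up to a squared logarithm when $s=4$. Finally, a convex program selects lower trust values that bound this influence, with a weaker exponent, for Troffaes's natural extension itself.

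## 1. Introduction

A modeller who consults many experts hopes for two things. The aggregate should retain what the experts know, and it should not hinge on the details of any one report. For opinions expressed as lower previsions [18], the two classical rules each meet one of these demands. The conjunction accepts every price of every expert, but a tiny change in one opinion can alter it completely or make it cease to exist. The linear pool of $n$ experts passes on only a fraction $1/n$ of such a change, but its prices may stay far below those of every expert, even when there is no conflict.

Troffaes [16] extended the conjunction rule to conflicting experts through a second-order model of behavioural trust. His aggregate is a lower envelope of mixtures of conjunctions. He rejected a simpler extension, which falls back on the unanimity rule under conflict, because it is unstable. His paper leaves two questions: how stable can an extension of the conjunction rule be, and how should the trust values be chosen?

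We answer the first question for finite possibility spaces, and use the answer to address the second. Theorem 1 gives the optimal trade-off between stability and loss of information, among all rules that never claim more than the conjunction. In particular, any fixed accuracy is compatible with a sensitivity of order $1/n$ to each expert, as in the linear pool. Up to four outcomes, the accuracy is inversely proportional to the stability constant. From five outcomes on, the exponent deteriorates with the size of the possibility space.

The rule of Theorem 1 trusts the experts only approximately. With exact trust and at least three outcomes, no continuous mixture of conjunctions can guarantee more total trust than the linear pool (Proposition 1). We can still limit the effect of an arbitrary change in one opinion. Theorem 2 finds the amount of trust that must be withheld for this purpose, up to a logarithmic gap for four outcomes. That amount does not grow with the number of experts. Theorem 3 gives a guarantee of the same kind, with an exponent that we do not claim to be optimal, for the aggregate of [16] with lower trust only.

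Section 2 fixes notation and collects the geometric tools. Earlier work is reviewed in Section 3. Section 4 recalls the conjunction rule and its generalisation, and Section 5 constructs a stable rule. The three theorems are proved in Section 6. An example follows in Section 7, and Section 8 lists what remains open.

## 2. Lower previsions

Let $\Omega$ have $s\ge2$ elements, and put
$$d=s-1,\qquad r=\max\{1,(s-2)/2\}.$$
We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Cb$ for a constant $C$ that depends only on $s$.

A gamble is a vector $X\in\mathbb R^\Omega$. The set of probability mass functions on $\Omega$ is $\Delta$, and $p(X)=\langle p,X\rangle$. Coherent lower previsions $\underline P$ correspond one-to-one to *credal sets*, that is, non-empty compact convex sets $K\subseteq\Delta$, through
$$\underline P(X)=\min_{p\in K}p(X),\qquad \overline P(X)=\max_{p\in K}p(X).$$
A larger lower prevision has a smaller credal set, and the vacuous one has credal set $\Delta$; see [18].

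Let $\mathcal U$ be the set of gambles with values in $[0,1]$. As in [15], the distance between two lower previsions is
$$\|\underline P-\underline P'\|=\max_{X\in\mathcal U}|\underline P(X)-\underline P'(X)|.$$

### 2.1. Convex geometry

We view the affine hull of $\Delta$ as the Euclidean space $\mathbb R^d$, with the uniform mass function $o$ as origin. Then $\Delta$ contains the ball of radius $1/s$ and lies in the unit ball. A *direction* is a gamble $u$ with sum zero and Euclidean norm $|u|=1$. Write $h_K(u)=\max_{p\in K}\langle p,u\rangle$. The Hausdorff distance of credal sets is $d_H(K,K')=\max_u|h_K(u)-h_{K'}(u)|$. Since $(1\pm u)/2\in\mathcal U$, and $|X|\le\sqrt s$ on $\mathcal U$,
$$\tfrac12d_H(K,K')\le\|\underline P-\underline P'\|\le\sqrt s\,d_H(K,K').\tag{1}$$

Let $S$ be the sphere of radius 2 about $o$, with uniform probability measure $\sigma$. We use three standard volume estimates.

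* For $0<\delta\le2$, the points of $S$ within distance $\delta$ of a given point of $S$ have measure $\gtrsim\delta^{d-1}$.
* For such $\delta$, the sphere $S$ has a $\delta$-net of $\lesssim\delta^{-(d-1)}$ points.
* If $s\ge3$, then for every $M\geq 1$ there are directions $u_0,\dots,u_M$ and a number $\eta$ such that
$$\langle u_i,u_j\rangle\le1-\eta\quad(i\ne j),\qquad M^{-2/(s-2)}\lesssim\eta\le1.\tag{2}$$

We also need three classical theorems [14]. For an affine function $\ell$, write $\operatorname{osc}_K\ell=\max_K\ell-\min_K\ell$. A *convex body* is a compact convex set with non-empty interior.

* *Helly.* If finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do some $d+1$ or fewer of them.
* *John.* Every convex body has an affine image that lies between the balls of radii $1/d$ and $1$ about the origin.
* *Minkowski–Radon.* The centroid $p_0$ of a convex body $K$ satisfies $\max_K\ell-\ell(p_0)\ge(\operatorname{osc}_K\ell)/(d+1)$ for every affine $\ell$.

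Let $\pi_K(z)$ be the point of $K$ nearest to $z$. The first lemma is the estimate behind the polytope approximations of Dudley [8] and of Bronshtein and Ivanov [5].

**Lemma 1.** *Let $K,K'$ be non-empty compact convex subsets of the unit ball, and let $u$ be a direction. There is a $z_0\in S$ such that, whenever $|z-z_0|\le\delta$,*

(a) $\langle\pi_K(z),u\rangle\ge h_K(u)-\delta^2/4$,

(b) $\operatorname{dist}(z,K')-\operatorname{dist}(z,K)\ge h_K(u)-h_{K'}(u)-\delta^2/2$.

*Proof.* Let $x\in K$ attain $h_K(u)$, and let $z_0=x+\lambda u\in S$ with $\lambda\ge1$. Write $z=z_0+w$ and $y=\pi_K(z)$. The inequality $\langle z-y,x-y\rangle\le0$ gives
$$\lambda\langle u,x-y\rangle\le|w|\,|x-y|-|x-y|^2\le|w|^2/4,$$
which proves (a). For (b), subtract
$$\operatorname{dist}(z,K)\le|\lambda u+w|\le\lambda+\langle w,u\rangle+|w|^2/2$$
from
$$\operatorname{dist}(z,K')\ge\langle z,u\rangle-h_{K'}(u)=h_K(u)+\lambda+\langle w,u\rangle-h_{K'}(u).\qquad\square$$

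**Lemma 2.** *Every convex body $K\subseteq\mathbb R^d$ carries a probability measure $\mu$ such that, for all affine $\ell$ and $0<\tau\le1$,*
$$\mu\{\ell\ge\textstyle\max_K\ell-\tau\operatorname{osc}_K\ell\}\gtrsim\tau^{(d-1)/2}.$$

*Proof.* The claim is affinely invariant, so put $K$ in the position given by John's theorem. Let $\mu$ be the image of $\sigma$ under $\pi_K$. We may assume $\ell=\langle\cdot,u\rangle$ for a direction $u$, so that $\operatorname{osc}_K\ell\ge2/d$. Apply Lemma 1(a) with $\delta=\sqrt{\tau/d}$. $\square$

The last lemma is a form of Clarkson's sampling lemma [7, 9]. A *$q$-sample* of a finite set contains each element independently with probability $q$.

**Lemma 3.** *Let $T$ and $C_k$, for $k$ in a finite set $A$, be credal sets with a common point, and let $z\in\mathbb R^d$. For $R\subseteq A$, let $v(R)$ be the point of $T\cap\bigcap_{k\in R}C_k$ nearest to $z$.*

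(a) *Every $R\subseteq A$ has a subset $R^*$ of at most $d$ elements such that $v(R')=v(R)$ whenever $R^*\subseteq R'\subseteq R$.*

(b) *If $R$ is a $q$-sample of $A$, with $0<q\le 1$, then the expected number of $k\in A$ with $v(R)\notin C_k$ is at most $d(1-q)/q$.*

*Proof.* The convex set $\{p\in T:|p-z|<|v(R)-z|\}$ misses the non-empty set $\bigcap_{k\in R}C_k$. By Helly's theorem, it misses the intersection of at most $d$ of these $C_k$. Nearest points are unique, so (a) follows.

If $v(R)\notin C_k$, then $k\notin R$ and $v(R\cup\{k\})\ne v(R)$. The probability of this last event is $(1-q)/q$ times the probability that $k\in R$ and $v(R\setminus\{k\})\ne v(R)$. Any such $k$ lies in $R^*$. Summing over $k$ gives (b). $\square$

## 3. Stability: a short review

Criteria for aggregating imprecise probabilities go back to Walley [17]. Rules that remain defined under conflict have been proposed by Moral and del Sagrado [11], Troffaes [16] and Bronevich [4], among others. Nau [12] aggregates experts who bet with limited stakes, and Schervish, Seidenfeld and Kadane [13] measure incoherence by the sure loss that limited stakes allow. The function $\Phi$ and the conflict measure $\Lambda$ of Section 5 are taken from this circle of ideas. We know of no earlier optimal bounds relating the stability of an aggregation rule to its distance from the conjunction.

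Stability has been studied more closely in optimisation and learning. Sets of approximate minimisers of a convex function depend in a Lipschitz way on that function [1]. Strongly convex penalties limit the effect of a single data point [3]. Chakraborty, Luo and Barber [6] study optimal trade-offs between stability and accuracy in statistical estimation.

We borrow from several of these sources. The level sets of Section 5 are stable for the reason given in [1], and the proof of Theorem 3 follows the pattern of [3]. The first step in the proof of Theorem 2 applies the exponential mechanism [10] to candidates built from a sample, as in [2].

Our problem differs because the aggregate is a whole credal set. It has to contain the conjunction, and it is compared with each expert on all gambles at once. Each of its points may contradict only a few experts while the set as a whole contradicts nearly all of them. We overcome this by contracting level sets in Theorem 1, and by sampling at increasing rates inside a shrinking window in Theorem 2.

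## 4. The conjunction rule and its generalisation

A *panel* consists of coherent lower previsions $\underline E_k$ with credal sets $C_k$, for $k\in N=\{1,\dots,n\}$. Experts may coincide, and may be vacuous. Our upper bounds hold for all panels. Our lower bounds use only experts who make finitely many assessments, as in [16].

A coalition $J\subseteq N$ is *consistent* if $C_J=\Delta\cap\bigcap_{k\in J}C_k$ is non-empty. Its *conjunction* $\underline E_J$ is then the lower prevision with credal set $C_J$. The panel is consistent if $N$ is. A *rule* assigns to every panel of $n$ experts a coherent lower prevision $\underline F$, the aggregate.

Following [16], we say that $\underline F$ *trusts* expert $k$ if $\underline F\ge\underline E_k$. The *shortfall*
$$e_k=\max_{X\in\mathcal U}\big[\underline E_k(X)-\underline F(X)\big]$$
is non-negative, and it vanishes exactly when $\underline F$ trusts $k$.

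**Definition 1.** A rule is *sound* if $\underline F\le\underline E_N$ for every consistent panel. It is *$L$-stable* if, for any two panels,
$$\|\underline F-\underline F'\|\le\frac Ln\sum_{k\in N}\|\underline E_k-\underline E'_k\|.$$
Its *influence* is the supremum of $\|\underline F-\underline F'\|$ over pairs of panels that differ in one expert.

On a consistent panel, the conjunction is the only sound aggregate without shortfall. The linear pool is sound and 1-stable.

**Definition 2.** A *generalised conjunction rule* assigns to every panel a non-empty closed set $\mathcal A$ of *lotteries*, that is, probability distributions $\alpha$ on the consistent coalitions. Its aggregate and its lower trust in expert $k$ are
$$\underline F(X)=\min_{\alpha\in\mathcal A}\sum_J\alpha_J\underline E_J(X),\qquad \underline t_k=\min_{\alpha\in\mathcal A}\sum_{J:\,C_J\subseteq C_k}\alpha_J.$$
Its *distrust* on the panel is $\sum_k(1-\underline t_k)$.

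By [16, Theorem 2], Troffaes's aggregate has this form whenever the second-order assessments are consistent and all upper dual trust equals one. The linear pool gives every expert lower trust at least $1/n$. A continuous rule cannot guarantee more.

**Proposition 1.** *Let $s\ge3$, and consider a generalised conjunction rule whose aggregate is continuous on consistent panels. For every $\varepsilon>0$ there is a consistent panel with $\sum_k\underline t_k\le1+\varepsilon$.*

*Proof.* Let $p_1,p_2,p_3$ be the point masses at three different outcomes, and let $X$ be the indicator of the second outcome. For $0\le x\le1/n$, let $C_k$ be the segment from $p_1$ to $(1-kx)p_2+kxp_3$. At $x=0$ every conjunction contains $p_2$, so $\overline F(X)=1$.

For $x>0$, any two of the segments meet only in $p_1$. Take a lottery in $\mathcal A$ that attains $\overline F(X)$, and let $\beta$ be its mass on coalitions of two or more experts. Then $\overline F(X)\le1-\beta$, so continuity forces $\beta\to0$ as $x\to0$. The conjunction of a smaller coalition trusts at most one expert. Hence $\sum_k\underline t_k\le1+n\beta$. $\square$

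In particular, for $s\geq 3$, the aggregate of [16] with fixed lower trust values is discontinuous as soon as these values sum to more than one. We must relax either exact trust or continuity. We take these options in turn.

## 5. A stable aggregation rule

For $p\in\Delta$, define
$$f_k(p)=\max_{X\in\mathcal U}\big[\underline E_k(X)-p(X)\big],\qquad \Phi=\sum_{k\in N}f_k,\qquad\Lambda=\min_\Delta\Phi.$$
Thus $f_k(p)$ is the most that expert $k$ would overpay for a gamble in $\mathcal U$ if $p$ were true. The function $f_k$ is convex, continuous and non-negative, and it vanishes exactly on $C_k$. If an aggregate has credal set $F$, then
$$e_k=\max_Ff_k,\qquad\text{and hence}\qquad\sum_ke_k\ge\Lambda.\tag{3}$$
Since each $\underline E_k$ is concave, the minimax theorem gives
$$\Lambda=\max_{X_1,\dots,X_n\in\mathcal U}\ \min_{p\in\Delta}\ \sum_k\big[\underline E_k(X_k)-p(X_k)\big].\tag{4}$$
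So $\Lambda$ is the largest sure loss that can be inflicted on the panel by selling each expert one gamble in $\mathcal U$. It is zero exactly when the panel is consistent.

Fix $B>0$. For $\eta\ge0$, put
$$G_\eta=\{p\in\Delta:\Phi(p)\le\Lambda+\eta B\}.$$
This is a convex body when $\eta>0$. If $p_*$ minimises $\Phi$, convexity gives
$$p_*+\frac{\eta}{\eta'}(G_{\eta'}-p_*)\subseteq G_\eta\qquad(0\le\eta\le\eta',\ \eta'>0).\tag{5}$$

**Definition 3.** Let $p_0$ be the centroid of $G_{1/2}$. The *contracted conjunction* is the lower prevision with credal set
$$F=\bigcup_{0\le\eta\le1}\big[(1-\eta)G_\eta+\eta p_0\big].$$

In words, the modeller admits mass functions that the experts object to, but she pulls each one towards $p_0$ in proportion to the objection.

The set $F$ is a continuous image of a compact set, so it is compact. To see that it is convex, mix points $(1-\eta_i)p_i+\eta_ip_0$, where $p_i\in G_{\eta_i}$, with weights $\lambda_i$. Put $\eta=\sum_i\lambda_i\eta_i$. If $\eta=1$, the mixture is $p_0$. Otherwise it is $(1-\eta)p+\eta p_0$ with $p=\sum_i\lambda_i(1-\eta_i)p_i/(1-\eta)$. Since $x(1-x)$ is concave,
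$$\Phi(p)-\Lambda\le\frac{B}{1-\eta}\sum_i\lambda_i\eta_i(1-\eta_i)\le\eta B,$$
so the mixture lies in $F$. We also have
$$G_0\subseteq F\subseteq G_1,\qquad\tfrac12G_{1/2}+\tfrac12p_0\subseteq F.\tag{6}$$

**Proposition 2.** *The contracted conjunction is sound, and it is $L$-stable for $L=8sn/B$.*

*Proof.* On a consistent panel $G_0=C_N$, so soundness follows from (6).

For two panels, put $\kappa=(2/B)\sum_k\|\underline E_k-\underline E'_k\|$. We show that $\|\underline F-\underline F'\|\le4s\kappa$, and may assume $\kappa<1/4$. Since $|f_k-f'_k|\le\|\underline E_k-\underline E_k'\|$, the functions $\Phi-\Lambda$ and $\Phi'-\Lambda'$ differ by at most $\kappa B$. Hence $G_\eta\subseteq G'_{\eta+\kappa}$ and $G'_\eta\subseteq G_{\eta+\kappa}$.

Both $G_{1/2}$ and $G'_{1/2}$ therefore lie between $G_{1/2-\kappa}$ and $G_{1/2+\kappa}$. By (5), the ratio of the volumes of these last two sets is at least $(1-4\kappa)^d\ge1-4d\kappa$. So the uniform distributions on $G_{1/2}$ and $G'_{1/2}$ have a common part of mass at least $1-4d\kappa$, and
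$$|p_0(X)-p_0'(X)|\le4d\kappa\qquad(X\in\mathcal U).$$

Now let $q=(1-\eta)p+\eta p_0$ with $p\in G_\eta$, and put $\eta'=\min\{1,\eta+\kappa\}$. Then $q'=(1-\eta')p+\eta'p'_0$ lies in $F'$, and $|q(X)-q'(X)|\le\kappa+4d\kappa\le4s\kappa$ on $\mathcal U$. The same holds with the panels exchanged. $\square$

## 6. Main results

By (3), every aggregate has mean shortfall at least $\Lambda/n$. Our first theorem identifies the further cost of stability.

**Theorem 1.** *Let $L\ge1$.*

(i) *The contracted conjunction with $B=8sn/L$ is sound and $L$-stable. On every panel it satisfies*
$$\frac1n\sum_ke_k\le s\,\frac\Lambda n+C\,L^{-1/r},$$
*where $C$ depends only on $s$.*

(ii) *Let $n\ge8sL$. For every sound $L$-stable rule there is a consistent panel, in which each expert makes at most one assessment, such that*
$$\frac1n\sum_ke_k\gtrsim L^{-1/r}.$$

*Proof of (i).* Soundness and stability are Proposition 2. To bound the shortfall, we first separate out the conflict. Let $X_1,\dots,X_n$ attain the maximum in (4), and define
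$$a_k(p)=\underline E_k(X_k)-p(X_k),\qquad g_k=f_k-a_k.$$
Then $g_k\ge0$, and $\sum_ka_k\ge\Lambda$ on $\Delta$. Consequently,
$$\sum_kg_k\le\eta B\quad\text{on }G_\eta.\tag{7}$$
With $\varepsilon_k=\max_Fg_k$, equation (3) gives $e_k\le\max_F|a_k|+\varepsilon_k$.

*The affine terms.* Let $v_1,\dots,v_s$ span a simplex of maximal volume in the convex body $F$. By maximality, the barycentric coordinates of every point of $F$ lie in $[-1,1]$. Hence $\max_F|a_k|\le\sum_j|a_k(v_j)|$. Using $|a_k|\le f_k+g_k$, (6) and (7), we obtain
$$\sum_k\max_F|a_k|\le s(\Lambda+2B).\tag{8}$$

*The convex terms.* Consider only those $k$ with $\varepsilon_k>0$. The function $g_k$ is a maximum of affine functions with values in $[-2,2]$ on $\Delta$. Choose one of them, $\ell_k\le g_k$, with $\max_F\ell_k=\varepsilon_k$. Put
$$b_k=\max\{0,-\ell_k(p_0)\},\qquad w_k=\varepsilon_k+b_k\le4,\qquad H_k=\{q\in F:\ell_k(q)\ge\varepsilon_k/2\}.$$
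We show that the caps $H_k$ are large, and that they overlap little.

By (6), the Minkowski–Radon theorem and (5),
$$w_k\ge\max_F\ell_k-\ell_k(p_0)\ge\frac{\operatorname{osc}_{G_{1/2}}\ell_k}{2s}\ge\frac{\operatorname{osc}_{G_1}\ell_k}{4s}\ge\frac{\operatorname{osc}_F\ell_k}{4s}.$$
Let $\mu$ be the measure on $F$ given by Lemma 2. Taking $\tau=\varepsilon_k/(8sw_k)$, we find
$$\mu(H_k)\gtrsim(\varepsilon_k/w_k)^{(d-1)/2}\ge(\varepsilon_k/w_k)^r.\tag{9}$$

Next we claim that, for every $q\in F$,
$$\sum_{k:\,q\in H_k}w_k\le3B.\tag{10}$$
Write $q=(1-\eta)p+\eta p_0$ with $p\in G_\eta$. If $\eta=0$, then all $g_k(q)$ vanish by (7), and $q$ lies in no cap. Let $\eta>0$ and $q\in H_k$. Then $\varepsilon_k\le2g_k(q)$. Moreover,
$$0<\ell_k(q)=(1-\eta)\ell_k(p)+\eta\ell_k(p_0)\le g_k(p)+\eta\ell_k(p_0),$$
so $b_k\le g_k(p)/\eta$. We sum these two bounds over $k$, and apply (7) at $q\in G_1$ and at $p\in G_\eta$. This gives (10).

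Integrating (10) against $\mu$ and using (9), we get $\sum_kw_k^{1-r}\varepsilon_k^r\lesssim B$. Since $w_k\le4$ and $r\ge1$, it follows that $\sum_k\varepsilon_k^r\lesssim B$. By Jensen's inequality,
$$\frac1n\sum_k\varepsilon_k\lesssim(B/n)^{1/r}\lesssim L^{-1/r}.$$
Together with (8) and $B/n=8s/L\lesssim L^{-1/r}$, this proves (i).

*Proof of (ii).* Put $\rho=1/(2s)$ and $m=\lfloor\rho n/(4L)\rfloor$. Then $1\le m\le n$ and $m\gtrsim n/L$. Take directions $u_1,\dots,u_M$ whose pairwise inner products are at most $1-\eta$, where $0<\eta\le1$. An expert of *type $i$* makes the single assessment $\overline P(u_i)=\rho(1-\eta)$. Consider a panel with at most $m$ experts of each type, all other experts being vacuous. It is consistent, since $o$ lies in every credal set.

Fix $i$, and let the experts of type $i$ raise their assessment to $\rho$. Their old and new credal sets satisfy $(1-\eta)C_k'+\eta o\subseteq C_k\subseteq C_k'$, so each of them moves by at most $\eta$. The point $o+\rho u_i$ now lies in every credal set, and soundness gives $\overline F{}'(u_i)\ge\rho$. By stability and (1), the original aggregate satisfies
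$$\overline F(u_i)\ge\rho-2Lm\eta/n\ge\rho-\rho\eta/2.$$
The gamble $(1-u_i)/2$ now shows that, in the original panel, every expert of type $i$ has shortfall at least $\rho\eta/4$.

First take $M=1$, $\eta=1$ and $m$ experts of type 1. The mean shortfall is then $\gtrsim m/n\gtrsim1/L$, which settles $s\le4$. For $s\ge5$, take $M=\lceil n/m\rceil\lesssim L$, choose the directions as in (2), and give every expert a type. Then every shortfall is $\gtrsim L^{-2/(s-2)}=L^{-1/r}$. $\square$

### 6.1. Exact trust and the influence of one expert

We return to generalised conjunction rules. Continuity is ruled out by Proposition 1, so we ask for small influence. For a given panel, let $c$ be the least number of experts whose removal leaves a consistent coalition. No conjunction trusts more than $n-c$ experts, so the distrust is always at least $c$.

**Theorem 2.** *Let $D\ge1$.*

(i) *There is a generalised conjunction rule, using a single lottery for each panel, whose distrust on every panel is at most*
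$$c+D+D\log(1+c/D).$$
*Its influence is $\lesssim D^{-1/r}$ if $s\ne4$, and $\lesssim D^{-1}\log^2(2D)$ if $s=4$.*

(ii) *Let $D\le n/2$. Every generalised conjunction rule whose distrust is at most $D$ on all consistent panels has influence $\gtrsim D^{-1/r}$.*

*Proof of (i).* Fix $A_*\ge3$, depending only on $s$, with $s+(s+1)\log A_*\le A_*/2$. If $D<A_*$, take the conjunction of a largest consistent coalition. Its distrust is $c$, and its influence is at most 1. Now assume $D\ge A_*$. We construct a random consistent coalition, and use its law as the lottery.

*Step 1: an anchor point.* For a consistent coalition $R$, let $v(R)=\pi_{C_R}(o)$. For other coalitions, let $v(R)=o$. Put $q_0=A_*/D$ and draw a $q_0$-sample $R_0$ of $N$.

Given $R_0$, let $\nu$ be the law of $v(R')$, where $R'$ is obtained as follows. Choose an integer $j\ge1$ with probability $1/(j(j+1))$, and let $R'$ be a $1/(j+1)$-sample of $R_0$. The measure $\nu$ has finite support. Let $V(p)$ be the number of $k\in N$ with $p\notin C_k$. Draw the *anchor* $a$ with probability
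$$\nu(a)e^{-q_0V(a)}/Z,$$
where $Z$ is the normalising constant.

To bound $\mathbb E\,V(a)$, fix a consistent coalition $J^*$ of size $n-c$. Put $v^*=v(R_0\cap J^*)$ and $b=|R_0\setminus J^*|$. Lemma 3(b) gives $\mathbb E\,V(v^*)\le c+d/q_0$. By Lemma 3(a), we have $v(R')=v^*$ whenever $R'$ avoids $R_0\setminus J^*$ and contains a certain set of at most $d$ experts. The choice $j=b+1$ therefore gives
$$\nu(v^*)\ge(b+2)^{-d-2}\Big(1-\frac1{b+2}\Big)^b\ge e^{-1}(b+2)^{-s-1}.$$
Relative entropy with respect to $\nu$ is non-negative, so
$$q_0\,\mathbb E[V(a)\mid R_0]\le-\log Z\le q_0V(v^*)-\log\nu(v^*).$$
Since $\mathbb E\,b=q_0c$, Jensen's inequality and the choice of $A_*$ yield
$$\mathbb E\,V(a)\le c+\frac{s+(s+1)\log(2+q_0c)}{q_0}\le c+\frac D2+D\log(1+c/D).\tag{11}$$

*Step 2: a shrinking window.* Let $I$ be the least positive integer with $2^I\ge D^{1/r}$. For $1\le i\le I$, fix a $2^{-i/2}$-net $S_i$ of $S$ with $|S_i|\lesssim2^{i(s-2)/2}$. Put
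$$w_i=2^{i(s-4)/4},\qquad W=\sum_{i=1}^Iw_i,\qquad q_i=\min\Big\{1,\frac{2d\,|S_i|\,W}{Dw_i}\Big\}.$$
Draw $q_i$-samples $R_i$ of $N$, independently of each other and of Step 1.

We build inner sets $K_i$ and outer sets $T_i$, and write $A_i=\{k:K_i\subseteq C_k\}$. Start with $K_0=\{a\}$ and $T_0=\Delta$, and let
$$T_i=T_{i-1}\cap C_{R_i\cap A_{i-1}},\qquad K_i=\operatorname{conv}\big(K_{i-1}\cup\{\pi_{T_i}(z):z\in S_i\}\big).$$
The random coalition is $J=A_I$.

By induction, $K_{i-1}\subseteq K_i\subseteq T_i\subseteq T_{i-1}$. The credal set of any expert used to form some $T_i$ contains $T_I\supseteq K_I$, so that expert belongs to $J$. Hence, for $0\le i\le I$,
$$K_i\subseteq C_J\subseteq T_i,\qquad d_H(K_i,T_i)\le2^{1-i}.\t\tag{12}$$
The distance bound follows from Lemma 1(a) for $i\ge1$, and from the diameter of $\Delta$ for $i=0$. In particular, $J$ is consistent.

*Step 3: distrust.* An expert in $A_{i-1}\setminus A_i$ excludes one of the points $\pi_{T_i}(z)$ with $z\in S_i$. Condition on the earlier stages and apply Lemma 3(b) to $T_{i-1}$ and $A_{i-1}$. This gives
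$$\mathbb E\,|A_{i-1}\setminus A_i|\le d\,|S_i|\,\frac{1-q_i}{q_i}\le\frac{Dw_i}{2W}.$$
Since $n-|A_0|=V(a)$, the distrust is at most $\mathbb E(n-|J|)\le\mathbb E\,V(a)+D/2$. The stated bound follows from (11).

*Step 4: influence.* Take two panels that differ only in expert $k$, and use the same samples $R_0,\dots,R_I$ for both.

If $k\notin R_0$, the two measures $\nu$ coincide. The two functions $V$ differ by at most 1, so each anchor law is at least $e^{-2q_0}$ times the other. We can therefore couple the anchors so that, overall, they differ with probability at most $3q_0$.

If the anchors agree and $k\notin R_1\cup\dots\cup R_i$, then both runs produce the same $K_i$ and $T_i$. By (12), their final conjunctions are then within Hausdorff distance $2^{1-i}$. Splitting according to the first stage at which $k$ is sampled, we obtain
$$\mathbb E\,d_H(C_J,C'_{J'})\le6q_0+\sum_{i=1}^Iq_i2^{2-i}+2^{1-I}\lesssim\frac{1+W^2}D+D^{-1/r}.$$
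Here we used $2^{-i}|S_i|\lesssim w_i^2$. By (1), the same bound holds for $\|\underline F-\underline F'\|$.

Finally, $W\lesssim1$ if $s\le3$, and $W=I\lesssim\log(2D)$ if $s=4$. If $s\ge5$, then $W^2\lesssim2^{I(r-1)}\lesssim D^{1-1/r}$. This proves (i).

*Proof of (ii).* Let $\gamma$ be the influence, and put $\rho=1/(2s)$. Take directions $u_0,\dots,u_M$ with pairwise inner products at most $1-\eta$, and let $p_j=o+\rho u_j$. An expert of *type* $i\in\{1,\dots,M\}$ now has credal set $\operatorname{conv}\{p_j:j\ne i\}$.

Form a panel with $\lceil2D\rceil$ such experts, at most $m$ of each type, and let the others be vacuous. Every credal set contains $p_0$, so the distrust is at most $D$. Hence some non-vacuous expert has lower trust at least $1/2$. Let $i$ be his type, and form a second panel by making all experts of type $i$ vacuous.

Let $\beta$ be the largest mass that a lottery of the first panel gives to coalitions containing no non-vacuous expert. Define $\beta'$ in the same way for the second panel. Such coalitions have upper prevision $\rho+y_j$ for $u_j$, where $y_j=h_\Delta(u_j)-\rho\in[\rho,1]$.

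Every other coalition has upper prevision exactly $\rho$ for $u_0$, and at most $\rho$ for $u_i$. In the second panel the latter is exactly $\rho$. In the first panel it is at most $\rho(1-\eta)$ whenever the conjunction trusts the chosen expert. Therefore
$$\overline F(u_0)=\rho+\beta y_0,\qquad\overline F{}'(u_0)=\rho+\beta'y_0,$$
$$\overline F(u_i)\le\rho+\beta y_i-\rho\eta/2,\qquad\overline F{}'(u_i)=\rho+\beta'y_i.$$
By (1), the two upper previsions differ by at most $2m\gamma$ in every direction. The first line gives $|\beta-\beta'|\le2m\gamma/\rho$. The second then gives $\rho\eta/2\le2m\gamma+2m\gamma/\rho$, so
$$\gamma\gtrsim\eta/m.$$

For $s\le4$, take $M=1$, $u_1=-u_0$, $\eta=1$ and $m=\lceil2D\rceil$. For $s\ge5$, take $m=1$ and $M=\lceil2D\rceil$, and use (2). In both cases $\gamma\gtrsim D^{-1/r}$. $\square$

### 6.2. Special case: choosing lower trust

Theorem 2 prescribes a whole lottery. In [16, Section 6.2], the modeller prescribes only a vector $t\in[0,1]^n$ of lower trust values. She then uses the set $\mathcal A_t$ of *all* lotteries satisfying $\sum_{J:C_J\subseteq C_k}\alpha_J\ge t_k$ for each $k$. The vector $t$ is *second-order consistent* if $\mathcal A_t$ is non-empty. The resulting natural extension has credal set
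$$M_t=\Big\{\sum_J\alpha_Jp_J:\ \alpha\in\mathcal A_t,\ p_J\in C_J\Big\}.$$
Her task is to choose $t$. We let her trade withheld trust against a penalty on precision. For a credal set $K$, put
$$\Gamma(K)=\int_S\operatorname{dist}(z,K)^2\,d\sigma(z)\in[1,9].$$

**Theorem 3.** *Let $D\ge1$. For each panel, choose a second-order consistent $t$ that minimises*
$$Q(t)=\sum_k(1-t_k)+\frac D8\,\Gamma(M_t).$$
*This is a convex program, and its minimum is attained. The resulting rule has distrust at most $c+D$ on every panel, and its influence is $\lesssim D^{-2/(s+2)}$.*

*Proof.* The set $M_t$ consists of the means of the finitely supported random points $p\in\Delta$ with $\Pr(p\in C_k)\ge t_k$ for all $k$. One inclusion is immediate. For the other, use the random coalition $\{k:p\in C_k\}$. This description has three consequences:

* $\lambda M_t+(1-\lambda)M_{t'}\subseteq M_{\lambda t+(1-\lambda)t'}$ for $0\le\lambda\le1$;
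* lowering $t$ can only enlarge $M_t$;
* if $t_k=0$, then $M_t$ does not depend on $C_k$.

The first shows that $t\mapsto\operatorname{dist}(z,M_t)$ is convex, so $Q$ is convex. The set $\{(t,p):p\in M_t\}$ is compact. Hence the domain of $Q$ is compact, and $Q$ is lower semicontinuous by Fatou's lemma. The minimum is therefore attained. Comparing it with the indicator vector of a consistent coalition of size $n-c$ gives $\sum_k(1-t_k)\le c+D$.

Now fix an expert $k$, and let $t^0$ minimise $Q$ subject to $t^0_k=0$. We may use the same $t^0$, with the same set $M_{t^0}$, whatever the opinion of expert $k$. It therefore suffices to bound
$$\eta=d_H(M_t,M_{t^0}).$$
Setting $t_k$ to zero increases $Q$ by at most 1, so $Q(t^0)\le Q(t)+1$.

Write $x(z)=\operatorname{dist}(z,M_t)$ and $y(z)=\operatorname{dist}(z,M_{t^0})$. The distance from $z$ to $M_{(t+t^0)/2}$ is at most $(x(z)+y(z))/2$. Hence
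$$Q(t)\le Q\Big(\frac{t+t^0}2\Big)\le\frac{Q(t)+Q(t^0)}2-\frac D{32}\int_S(x-y)^2\,d\sigma,$$
so the integral is at most $16/D$.

Suppose $\eta>0$. Apply Lemma 1(b) with $\delta=\sqrt\eta$, in a direction where the two support functions differ by $\eta$. It gives $|x-y|\ge\eta/2$ on a set of measure $\gtrsim\eta^{(s-2)/2}$. Thus $\eta^{(s+2)/2}\lesssim1/D$. The triangle inequality and (1) complete the proof. $\square$

## 7. A numerical example

Suppose that a hundred experts assess the probability $p$ of one event, so $s=2$. Sixty of them report the interval $[0.2,0.5]$, and forty report $[0.5+x,0.8]$. The panel is consistent for $x=0$ and conflicting for $x=0.01$. We calculate the contracted conjunction with $B=4$.

Here $f_k(p)$ is the distance from $p$ to the interval of expert $k$. So on $[0.2,0.8]$,
$$\Phi(p)=60\max\{0,p-0.5\}+40\max\{0,0.5+x-p\}.$$

For $x=0$ we find $\Lambda=0$ and $G_\eta=[0.5-\eta/10,\ 0.5+\eta/15]$, with $p_0=0.5-1/120$.

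For $x=0.01$ we find $\Lambda=0.4$ and $p_0=0.495$. The left endpoint of $G_\eta$ is unchanged, and the right endpoint becomes $0.5+\min\{\eta/5,\ 1/150+\eta/15\}$.

The endpoints of $F$ follow by optimising quadratics in $\eta$. In the table we compare them with two other rules. The unanimity rule takes the convex hull of all the intervals.

| Rule | $x=0$ | $x=0.01$ |
|---|---|---|
| Conjunction, with unanimity under conflict | $\{0.5\}$ | $[0.2,\ 0.8]$ |
| Linear pool | $[0.320,\ 0.620]$ | $[0.324,\ 0.620]$ |
| Contracted conjunction | $[0.471,\ 0.513]$ | $[0.472,\ 0.518]$ |

The contracted conjunction passes from consistency to conflict about as smoothly as the linear pool, which is much better than Proposition 2 guarantees. Its mean shortfall at $x=0$ is about $0.019$, against $0.144$ for the pool.

## 8. Discussion and conclusion

On a finite possibility space, the conjunction rule can be stabilised at a cost that does not grow with the number of experts. For large panels and small $\varepsilon$, a sound rule can have mean shortfall $\varepsilon$ on all consistent panels with a stability constant of order $\varepsilon^{-r}$, and no smaller order suffices. Theorem 2 gives a corresponding meaning to the trust values of [16]: the trust withheld from the experts is what the modeller pays for not depending on any one of them.

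The dependence of the exponent on $s$ comes from soundness. The precise aggregate $p_0$ of Section 5 is also $L$-stable, and its mean shortfall is at most $\Lambda/n+4s/L$. It achieves this by making commitments that the experts have not made. A modeller who wants to keep all the imprecision that the experts leave must accept the slower rate from five outcomes on.

Some questions remain. For $s=4$, the two bounds of Theorem 2 differ by a squared logarithm, although those of Theorem 1 match. When only lower trust is prescribed, Theorems 2(ii) and 3 place the best influence between the orders $D^{-1/r}$ and $D^{-2/(s+2)}$, and we have not closed this gap. We have also not optimised the dependence of the constants on $s$, nor studied the cost of calculating the aggregates on large possibility spaces.

## References

[1] H. Attouch and R. J.-B. Wets. Quantitative stability of variational systems III: ε-approximate solutions. *Mathematical Programming* 61, 1993.

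[2] A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *Theory of Computing* 12, 2016.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research* 2, 2002.

[4] A. Bronevich. A generalization of the conjunction rule for aggregating contradictory sources of information based on generalized credal sets. Working Paper WP7/2015/01, Higher School of Economics, Moscow, 2015.

[5] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16, 1975.

[6] A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42, 1995.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

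[9] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25, 2001.

[10] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *Proceedings of FOCS*, 2007.

[11] S. Moral and J. del Sagrado. Aggregation of imprecise probabilities. In *Aggregation and Fusion of Imperfect Information*. Physica-Verlag, 1998.

[12] R. F. Nau. The aggregation of imprecise probabilities. *Journal of Statistical Planning and Inference* 105, 2002.

[13] M. J. Schervish, T. Seidenfeld and J. B. Kadane. Measuring incoherence. *Sankhyā A* 64, 2002.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[15] D. Škulj. Perturbation bounds and degree of imprecision for uniquely convergent imprecise Markov chains. arXiv:1602.08901, 2016.

[16] M. C. M. Troffaes. Generalising the conjunction rule for aggregating conflicting expert opinions. *International Journal of Intelligent Systems* 21(3):361–380, 2006.

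[17] P. Walley. The elicitation and aggregation of beliefs. Technical report, University of Warwick, 1982.

[18] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
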